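\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[margin=0.95in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{prop}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{claim}[definition]{Claim}

\newcommand{\vote}{\mathsf{vote}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\tw}{\widetilde{w}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Testing popularity with ties in linear time via canonical duals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a graph whose vertices have preferences over their neighbors, a matching is popular if it loses no head-to-head vote against another matching. Bérczi-Kovács and Kosztolányi showed that a given matching can be tested for popularity in linear time when the preferences are strict, and they asked about weak preferences. We give a deterministic linear-time test, on the word RAM, that works in every graph and allows ties and partial orders. It only needs to compare a neighbor of a vertex with its current partner in constant time. It returns either a more popular matching or a dual witness of popularity.

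The algorithm is a special case of a method for testing whether a given matching has maximum weight. With $n$ non-isolated vertices, $m$ edges and integer weights between $0$ and $W$, this takes time $\Oh(Wm\,\alpha(m,n))$, where $\alpha$ is the inverse Ackermann function.
\end{abstract}

\section{Introduction}

A roommates instance is a simple graph $G=(V,E)$ in which every vertex has preferences over its neighbors and prefers any neighbor to being unmatched. The preferences are \textbf{strict} if they are linear orders, and \textbf{weak} if ties are allowed. In an election between two matchings, each vertex votes for the one that gives it the better partner, and abstains if neither does. A matching $N$ is \textbf{more popular} than $M$ if it wins this election, and $M$ is \textbf{popular} if no matching is more popular than $M$. The concept goes back to Gärdenfors \cite{Gar75}. We discard isolated vertices and write $n=|V|$ and $m=|E|$.

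It is NP-complete to decide whether an instance has a popular matching \cite{FKPZ19,GMSZ21}, but a given matching can be tested efficiently. For strict preferences, linear time was reached by Huang and Kavitha in bipartite graphs \cite{HK13}, and by Bérczi-Kovács and Kosztolányi in all graphs \cite{BK23}. The latter paper closes by asking whether a similar result holds for weak preferences.

Ties change the nature of the problem. Under strict preferences, the votes of the two ends of an edge add up to $-2$, $0$ or $2$, and the negative edges may be deleted. What is left is a question about alternating reachability. With ties the sum may be $-1$. Such edges cannot be deleted, and gains and losses may alternate arbitrarily often along an improving cycle. To our knowledge, the known tests for this case compute a maximum weight matching from scratch, and none of them runs in linear time (see Subsection \ref{subsec:weights}). We show that linear time is possible.

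\subsection*{Our contribution}

All algorithms are deterministic and run on the word RAM, the model of the set union algorithm \cite{GT85} on which \cite{BK23} also relies. We assume that a vertex can compare a neighbor with its partner in $M$ in constant time.

\begin{enumerate}
\item Popularity can be tested in time $\Oh(m)$ for weak preferences and for partial orders (Theorem \ref{thm:main}). This removes the strictness assumption from the linear time bound of \cite[Theorem 4]{BK23}. The test returns a more popular matching or a dual witness.
\item For integer edge weights in $\{0,\dots,W\}$, one can test whether a matching has maximum weight in time $\Oh(Wm\,\alpha(m,n))$ (Theorem \ref{thm:mwm}). The same bound holds for testing popularity when the voters have weights in $\{1,\dots,W\}$ (Corollary \ref{cor:voters}).
\item For unweighted voters, fractional popularity can also be tested in time $\Oh(m)$, again with ties or partial orders (Corollary \ref{cor:frac}).
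\end{enumerate}

Section \ref{sec:previous} reviews earlier algorithms and the tools we use. Section \ref{sec:alg} states the theorems and gives the algorithm for general weights. Section \ref{sec:linear} removes the factor $\alpha(m,n)$ for the weights that arise from popularity. Section \ref{sec:witness} treats dual witnesses and fractional popularity.

\section{Previous results}\label{sec:previous}

\subsubsection*{Some notation}

Let $M$ be the matching to be tested and $V(M)$ the set of vertices it covers. Let $M(v)$ be the partner of $v$, with $M(v)=\emptyset$ if $v\notin V(M)$. For a vertex set $X$, let $\vol(X)$ be the sum of the degrees of its vertices.

A matching is \textbf{near-perfect} if it misses exactly one vertex. A graph is \textbf{factor-critical} if every vertex is missed by some near-perfect matching. Such a graph is connected and has odd order, and it stays factor-critical when edges are added.

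\subsection{Popularity as a maximum weight matching problem}\label{subsec:weights}

Let $x$ be a neighbor of $v$, or $\emptyset$. We put $\vote_v(x)=1$ if $v$ prefers $x$ to $M(v)$, $\vote_v(x)=-1$ if $v$ prefers $M(v)$ to $x$, and $\vote_v(x)=0$ otherwise. Transitivity of the preferences is never used. Define
\begin{equation}\label{eq:w}
w_M(uv)=\vote_u(v)+\vote_v(u),\qquad w(uv)=w_M(uv)+|\{u,v\}\cap V(M)|.
\end{equation}
Then $w$ has values in $\{0,\dots,4\}$, and every edge of $M$ has weight $2$. Every matching $N$ satisfies $w(N)-w(M)=\sum_v\vote_v(N(v))$. This gives a form of the reduction in \cite{BIM10,Kav19}.

\begin{prop}\label{prop:red}
A matching $N$ is more popular than $M$ if and only if $w(N)>w(M)$.
\end{prop}

\subsubsection{Earlier tests that allow ties}

Biró, Irving and Manlove \cite{BIM10} obtained the bound $\Oh(\sqrt{n\,\alpha(m,n)}\,m\log^{3/2}n)$. Huang and Kavitha \cite{HK12} and Pettie \cite{Pet12} reduced maximum weight matching with integer weights up to $W$ to $W$ maximum cardinality matching problems. For popularity this gives time $\Oh(m\sqrt n)$ with the algorithm of \cite{MV80}, and randomized time $m^{1+o(1)}$ with that of the recent preprint \cite{OAI26}.

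\subsubsection{Earlier work on dual solutions}

A \textbf{dual witness} for $M$ consists of numbers $a_v$ on the vertices and $z_Z\ge0$ on the odd vertex sets, where $a_v\geq-1$ on $V(M)$, $a_v\ge0$ elsewhere, and
\[
a_u+a_v+\sum_{Z\supseteq\{u,v\}}z_Z\ge w_M(uv)\quad(uv\in E),\qquad
\sum_v a_v+\sum_Z\frac{|Z|-1}{2}\,z_Z=0 .
\]
It certifies popularity by linear programming duality. For strict preferences, Kavitha \cite{Kav19} showed that one may take $a_v\in\{0,\pm1\}$ and $z_Z\in\{0,1,2\}$. The latter was sharpened to $z_Z\in\{0,2\}$ in \cite{BK23}.

Our algorithm maintains the canonical dual solution of a factor-critical graph, whose vertex values come from the heaviest near-perfect matchings. This solution is due to Gabow \cite{Gab85}; see also \cite[Section 10.1]{GS13}. Cygan, Gabow and Sankowski \cite{CGS15} showed that blossoms can be recovered from such values as components of threshold graphs. Keeping a matching and repairing the dual is the approach of primal algorithms such as \cite{CM78}. Our main point is that each repair can be charged to the vertices whose values it decreases.

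\subsection{Tools from matching theory}

The following tools will be applied to contracted graphs, whose vertices we call \textbf{nodes}.

\begin{prop}[Gallai--Edmonds, see {\cite[Section 24.4b]{Sch03}}]\label{prop:GE}
Let $J$ be a graph with a near-perfect matching. Let $\cD$ be the set of nodes missed by some near-perfect matching, $\cA$ the set of their neighbors outside $\cD$, and $\cC$ the set of remaining nodes. Then $J[\cD]$ has $|\cA|+1$ components, all factor-critical. Every near-perfect matching matches $\cC$ within itself, and matches $\cA$ to the $|\cA|$ components that do not contain the missed node, one node to each.
\end{prop}

\textbf{Edmonds' search} \cite{Edm65,Gab76} grows a forest from some unmatched nodes, the roots, which are \textbf{outer}. It repeatedly scans an edge $XY$ at an outer node $X$.
\begin{itemize}
\item If $Y$ is matched and unreached, then $Y$ becomes an \textbf{inner} child of $X$, and the partner of $Y$ becomes an outer child of $Y$.
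\item If $Y$ is outer and in the same tree, the edge may close a blossom. The inner nodes of this blossom become outer. Parents do not change.
\item If $Y$ is unmatched and unreached, or outer in another tree, the search stops with an augmenting path.
\end{itemize}
Every outer node is joined to its root by an even alternating path, which can be traced in linear time. If some augmenting path starts at a root, the search finds an augmenting path. For a near-perfect matching it ends with outer set $\cD$ and inner set $\cA$. The first $t$ scans take time $\Oh(t)$ with the following data structure.

\begin{prop}[Gabow and Tarjan \cite{GT85}]\label{prop:GT}
Consider a rooted tree, initially a single element, partitioned into subtrees called cells. On the word RAM, any on-line sequence of $t$ operations of the following kinds takes time $\Oh(t)$: add a leaf as a new cell; find the top of the cell of an element; unite a cell with the cell of the parent of its top.
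\end{prop}

\section{Testing by raising edge weights}\label{sec:alg}

We prove the following two theorems. Both concern deterministic algorithms on the word RAM.

\begin{theorem}\label{thm:main}
Let $M$ be a matching in a roommates instance whose preferences may contain ties or be partial orders. Assume that each value $\vote_v(x)$ is available in constant time. In time $\Oh(m)$ one can find either a matching more popular than $M$, or a dual witness for $M$ with all $a_v\in\{0,\pm1\}$ and all $z_Z\in\{0,1,2\}$.
\end{theorem}

\begin{theorem}\label{thm:mwm}
Let $G$ be a graph without isolated vertices, let $w:E\to\{0,\dots,W\}$ with $W\geq1$, and let $M$ be a matching. One can decide whether $M$ has maximum weight among all matchings of $G$, and find a heavier matching if it does not,
\begin{enumerate}[i)]
\item in time $\Oh(Wm\,\alpha(m,n))$ in general;
\item in time $\Oh(m)$ if every edge of $M$ has weight $2$.
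\end{enumerate}
\end{theorem}

The algorithm starts with reduced weights for which $M$ is clearly optimal. It raises them one unit at a time and repairs the dual solution after each change.

\subsection{Regular states}\label{subsec:states}

First we make $M$ perfect by \textbf{padding}. For each of the $q$ unmatched vertices $x$, add $2$ to the weight of every edge at $x$. Then add a new vertex $x^*$ and an edge $xx^*$ of weight $2$, and put this edge into $M$. Every original matching extends to one that weighs $2q$ more. Every new matching weighs at most $2q$ more than its restriction to the original instance. So the problem is unchanged, and we assume until Section \ref{sec:witness} that $M$ is perfect. The largest weight has grown by at most $4$, and we still call it $W$.

Let $H$ arise from $G$ by adding a vertex $r$ and a \textbf{root edge} $rv$ of weight $0$ for every $v\in V$. Degrees are measured in $H$ from now on.

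\begin{lemma}\label{lem:root}
$M$ has maximum weight in $G$ if and only if no near-perfect matching of $H$ is heavier than $M$.
\end{lemma}
\begin{proof}
Deleting the root edge from a matching of $H$ leaves a matching of $G$ of the same weight. Conversely, let $N$ be a matching of $G$ heavier than $M$. Then $M\triangle P$ is heavier than $M$ for some component $P$ of $M\triangle N$. As $M$ is perfect, $M\triangle P$ misses zero or two vertices of $G$. In the second case, match one of them to $r$.
\end{proof}

A \textbf{state} consists of integer \textbf{labels} $y(v)$ with $y(r)=0$, and integer \textbf{working weights} $\tw\le w$ on $E(H)$ with $\tw=w$ on $M$. The \textbf{slack} of an edge is
\[
s(uv)=y(u)+y(v)-\tw(uv).
\]
It may be negative. For an integer $k$, let $H_k$ be the spanning subgraph of the edges of slack at most $k$. The vertex sets of its components are the \textbf{$k$-blocks}. A vertex is \textbf{$k$-free} if no edge of $M\cap H_k$ covers it. In particular, $r$ is always $k$-free.

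The \textbf{quotient} $Q_k(K)$ of a $k$-block $K$ has the $(k-1)$-blocks inside $K$ as its nodes. Its edges are the edges of slack $k$ that join two different nodes.

\begin{definition}
A state is \textbf{regular} if, for every $k$, every $k$-block $K$ has exactly one $k$-free vertex, called its \textbf{base}, and $Q_k(K)$ is factor-critical.
\end{definition}

In a regular state all blocks are odd. An edge of $M$ inside a $k$-block has slack at most $k$, and an edge of $M$ can leave a block only at its base. The edges of $M$ in $Q_k(K)$ form a near-perfect matching, which we also call $M$. It misses the node that contains the base of $K$.

All slacks in our algorithm will be $\Oh(W)$ in absolute value. The time bound in the next lemma refers to such states.

\begin{lemma}\label{lem:dual}
In a regular state the following hold.
\begin{enumerate}[i)]
\item The largest working weight of a near-perfect matching of $H$ that misses $v$ is $w(M)-y(v)$.
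\item Let $N$ be a near-perfect matching of $Q_k(K)$ that misses the node containing the base of $K$. Then $N$ extends to a perfect matching of $G$ of working weight $w(M)$.
\end{enumerate}
In both cases such a matching can be constructed in time $\Oh(Wm)$.
\end{lemma}
\begin{proof}
A near-perfect matching $N$ of $H$ that misses $v$ satisfies
\[
w(M)-\tw(N)=y(v)+s(N)-s(M).
\]
For every $k$, the set $M\cap H_k$ is a maximum matching of $H_k$, so $|N\cap H_k|\le|M\cap H_k|$. Since $|N|=|M|$, it follows that $s(N)\ge s(M)$. This is the upper bound in i).

Now let $K$ be a $k$-block and $x\in K$. Take a near-perfect matching of $Q_k(K)$ that misses the node containing $x$. It designates one vertex in each node, namely $x$ or the end of a matching edge. Recurse in each node with its designated vertex, down to single vertices. The result is a perfect matching of $K-x$. In each quotient met by the recursion it has as many edges as $M$. So its total slack equals that of the edges of $M$ inside $K$.

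For i), take $K=V(H)$, with $k$ large, and $x=v$. For ii), let $x$ be the base of $K$, start the recursion with $N$, and add the edges of $M$ that are not inside $K$. The blocks are found by $\Oh(W)$ graph searches. Each quotient needs one Edmonds' search, and each edge lies in at most one quotient.
\end{proof}

The \textbf{initial state} is as follows. Let $L$ be the largest weight in $M$, and put $y(v)=w(vM(v))$ for $v\in V$. Let $\tw=w$ on $M$ and on the root edges, and let $\tw(uv)=\min\{w(uv),\,y(u)+y(v)-L\}$ on the other edges.

For $uv\in M$, the three edges of the triangle $ruv$ have slack $w(uv)$. All other edges have slack at least $L$. Hence every block avoiding $r$ is a single vertex. In a block containing $r$, the only free vertex is $r$, and the quotient is a single node or is spanned by triangles through one node. So the initial state is regular.

\subsection{Raising one edge}\label{subsec:step}

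Take a regular state and an edge $f=uv$ with $\tw(f)<w(f)$. A \textbf{step} increases $\tw(f)$ by one. Its \textbf{level} is the new slack $k=s(f)-1$. If $u$ and $v$ already lie in one $k$-block, the step is \textbf{trivial} and does nothing else. No block changes, and a quotient can only gain an edge, so the state stays regular.

For a nontrivial step we use the following notation, which refers to the state before the step.
\begin{itemize}
\item $K$ is the $(k+1)$-block containing $f$, and $Q=Q_{k+1}(K)$.
\item $U$, $U'$ and $O$ are the nodes of $Q$ that contain $u$, $v$ and the base of $K$, respectively.
\item $J=Q-U-U'$. As $Q-U$ has a perfect matching, $J$ has a near-perfect matching. Let $\cD,\cA,\cC$ be its decomposition from Proposition \ref{prop:GE}.
\item $\cS=\cA\cup\{U,U'\}$ and $\cB=\cS\cup\cD$. The vertex sets $D$ and $B$ are the unions of the nodes in $\cD$ and in $\cB$.
\end{itemize}

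\begin{claim}\label{cl:count}
Let $N$ be a near-perfect matching of $Q$ that misses a node $X\notin\cD$. Then exactly one edge of $N$ leaves each component of $Q[\cD]$, and exactly one node of $\cS$ is not matched into $\cD$. If $X\in\cS$, that node is $X$ and no edge of $N$ leaves $\cB$. If $X\in\cC$, exactly one edge of $N$ leaves $\cB$.
\end{claim}
\begin{proof}
There are $|\cS|-1$ components. Each is left by an odd number of edges of $N$, and all these edges end in distinct nodes of $\cS$. So each of these numbers is $1$. The remaining node of $\cS$ is either missed or matched into $\cC$.
\end{proof}

Suppose that $O\in\cD$. Then $f$ and a perfect matching of $J-O$ form a near-perfect matching of $Q$ that misses $O$. By Lemma \ref{lem:dual} ii), some matching of working weight $w(M)$ contains $f$. Its true weight exceeds $w(M)$, and the algorithm stops.

Suppose that $O\notin\cD$. Let $S_0$ be the node of $\cS$ that $M$ does not match into $\cD$. Either $S_0=O$, or the partner of $S_0$ lies in $\cC$. The step makes three changes.
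\begin{enumerate}
\item Increase $\tw(f)$ by one.
\item Decrease the label of every vertex of $D$ by one.
\item Decrease $\tw(e)$ by one for every edge $e$ between $D$ and $V(H)\setminus K$. We say that $e$ is \textbf{lowered}.
\end{enumerate}
Lowering confines the effect of the step to $K$. The lowered edges will be raised again later.

\begin{lemma}\label{lem:step}
The new state is regular. No slack increases, and only slacks inside $K$ change. The only changes to the blocks are these:
\begin{enumerate}[a)]
\item the $k$-blocks in $\cB$ merge into the $k$-block $B$, whose base is the base of $S_0$;
\item for each $j<k$, the partition of $D$ into $j$-blocks is replaced by a new partition of $D$.
\end{enumerate}
The new quotient $Q_{k+1}(K)$ arises from $Q$ by contracting $\cB$ and possibly adding edges.
\end{lemma}
\begin{proof}
The base of $K$ is not in $D$. Hence $r\notin D$, no edge of $M$ is lowered, and we obtain a state. The slack of $f$ drops by one. The slack of any other edge inside $K$ drops by the number of its ends in $D$. All other slacks are unchanged.

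An edge leaving $D$ has old slack at least $k+1$, with equality only for the edges of $Q$ between $\cD$ and $\cS$. Thus its new slack is at least $k$, and it is at least $k+1$ if the edge also leaves $B$.

\emph{Levels below $k$.} Nothing changes outside $D$, and all slacks inside $D$ drop by two. For $j\le k-2$, the new $j$-blocks in $D$ are the old $(j+2)$-blocks, with the same bases and quotients. The new $(k-1)$-blocks in $D$ correspond to the components of $Q[\cD]$. These components are their quotients, and they are factor-critical. In $Q$, the matching $M$ covers $\cD$ and has one edge leaving each component. Hence each new $(k-1)$-block has exactly one $(k-1)$-free vertex.

\emph{Level $k$.} All new edges of $H_k$ lie inside $B$. They include $f$ and all edges of $Q$ incident to $\cD$. Hence the base of $S_0$ is now the only $k$-free vertex in $B$.

Let $\Gamma$ be the graph whose nodes are the members of $\cS$ and the components of $Q[\cD]$. Its edges are $f$ and the edges of $Q$ between $\cS$ and $\cD$. We check that $\Gamma$ is factor-critical. To miss $X\in\cS$, apply Claim \ref{cl:count} to a perfect matching of $Q-X$. To miss a component, take a near-perfect matching of $J$ that misses a node of this component, and use its edges at $\cA$ together with $f$.

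Now replace each $X\in\cS$ in $\Gamma$ by the factor-critical graph $Q_k(X)$. The result is factor-critical: to miss a given node, miss its part in $\Gamma$ and complete the matching inside each part. Its nodes are exactly the new $(k-1)$-blocks in $B$, and its edges have new slack $k$. So $B$ is a $k$-block with a factor-critical quotient.

\emph{Levels above $k$.} The set $K$ was already connected in $H_{k+1}$, and the edges of $M$ inside $K$ already belonged to $H_{k+1}$. So blocks and bases do not change, and the only quotient affected is that of $K$ at level $k+1$. The edges of $Q$ that are not inside $B$ keep their slack. Thus the new quotient contains $Q/\cB$ as a spanning subgraph.

The graph $Q/\cB$ is factor-critical. Indeed, $Q[\cC]$ has a perfect matching. For $X\in\cC$, a perfect matching of $Q-X$ has exactly one edge leaving $\cB$, so it induces a perfect matching of $Q/\cB-X$.
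\end{proof}

If some label has become negative, Lemma \ref{lem:dual} i) gives a matching heavier than $M$, and the algorithm stops.

\subsection{Finding the decomposition locally}

We cannot afford to search all of $J$ in every step. We adapt to alternating paths the local search of Chechik et al.\ \cite[Section 3.1]{CHILP17}, which finds a small set with one outgoing arc in a digraph by reversing a heavy path.

A \textbf{query} returns, for a vertex and a level, the record of its block. The record holds the base and a list of the vertices of the block.

\begin{lemma}\label{lem:local}
The sets $\cD$ and $\cA$ can be found with $\Oh(m)$ time and queries. If $O\notin\cD$, the same procedure uses only $\Oh(\vol(D))$ time and queries.
\end{lemma}
\begin{proof}
We run Edmonds' search on $J$ without constructing $J$. The partner of a node is found from its base. The edges at a node are found by going through the edges of $H$ at its vertices, one at a time. Each of these counts as a scan, even if it is discarded.

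Suppose that, for some matching of $J$, a search from a single root ends without an augmenting path. We claim that its outer and inner sets are $\cD$ and $\cA$. If $I$ is the inner set, the outer nodes form $|I|+1$ odd components of $J-I$. A near-perfect matching of $J$ must therefore match $I$ into these components, and match the unreached nodes among themselves. Using its edges on the unreached nodes makes our matching near-perfect without affecting the search. The claim follows.

If $M$ misses only one node of $J$, one search with $\vol(D)$ scans suffices. Otherwise $M$ misses three nodes of $J$, namely $O$ and the partners $X_1,X_2$ of $U,U'$. An augmenting path exists, and it has an end in $\{X_1,X_2\}$. For $t=1,2,4,\dots$ we perform the following round, each time starting from $M$.
\begin{enumerate}
\item Search from the roots $X_1,X_2$ for $t$ scans. If an augmenting path is found, augment and finish with one search as above.
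\item Otherwise charge each scan to the node at which it was made. Call a node \emph{heavy} if its subtree carries more than $t/2$ charges. If there is no heavy node, end the round.
\item The heavy nodes form a path. The lowest one, $X$, is outer, since an inner node has no charge and only one child. Switch the matching along the even alternating path from the root of $X$ to $X$.
\item Search from the other root for $t$ scans. If this search ends without an augmenting path, return its outer and inner sets.
\end{enumerate}
Any answer is correct. A round takes $\Oh(t)$ time and queries, apart from the finishing search. The procedure ends once $t\ge\vol(V(H))$. It remains to show that, for $O\notin\cD$, it ends once $t>2\vol(D)$. So assume this, and assume that the first search finds no augmenting path.

\emph{No node of $\cA$ becomes outer in the first search.} No edge of $M$ in $Q$ joins two nodes of $\cS$, so the roots are not in $\cA$. Suppose that an alternating path from a root enters a node of $\cA$ by an edge $e\in M$, and take the first such edge. It comes from a set $\cZ$ that is either $\cC$ or a component of $Q[\cD]$. By Claim \ref{cl:count}, $e$ is the only edge of $M$ that leaves $\cZ$ in $Q$. Thus $\cZ$ contains neither root, and the path entered $\cZ$ from $\cA$ by an edge outside $M$. The edge before that one entered $\cA$ and belongs to $M$. This contradicts the choice of $e$.

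It follows that a reached node of $\cC$ has its parent in $\cC$, unless it is the partner $Y$ of $S_0$. At most $\vol(D)<t/2$ scans are charged outside $\cC$. Hence $Y$ exists and is heavy. A descendant of $Y$ outside $\cC$ has no descendant in $\cC$, so it is not heavy. Therefore $X$ is a descendant of $Y$, possibly $Y$ itself, and lies in $\cC$. The root of the other tree is not $Y$, so it lies in $\cD$.

After the switch, this other root is the only unmatched node in $\cD$. Each of the $|\cA|$ components of $Q[\cD]$ that avoid it sends a matching edge to $\cA$. So all of $\cA$ is matched into $\cD$. If we replaced the matching on $\cC$ by a perfect one, the matching would be near-perfect. The second search would then stay in $\cD\cup\cA$ and end after $\vol(D)$ scans. As it never meets $\cC$, the actual second search does the same.
\end{proof}

\subsection{The algorithm}\label{subsec:algo}

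We start in the initial state and keep \textbf{target weights} $w'$ with $\tw\le w'\le w$. Initially $w'=\tw$. While $w'\ne w$, we perform a \textbf{phase}:
\begin{enumerate}
\item Choose an edge $f_0$ with $w'(f_0)<w(f_0)$, and increase $w'(f_0)$ by one.
\item While some edge $f$ has $\tw(f)<w'(f)$, perform a step on such an edge. Choose a root edge whenever possible.
\end{enumerate}
The order of the steps matters only in Section \ref{sec:linear}.

\begin{proof}[Proof of Theorem \ref{thm:mwm} i)]
If a step stops the algorithm, we have a heavier matching. If the algorithm reaches $\tw=w$, the state is regular and $y\ge0$. Then $M$ has maximum weight by Lemmas \ref{lem:root} and \ref{lem:dual}.

Labels start at $W$ or less, and the algorithm stops when one becomes negative. Summing over the steps that change labels, we get
\begin{equation}\label{eq:vol}
\sum\vol(D)\le(W+1)\vol(V(H))=\Oh(Wm).
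\end{equation}
The sum of $w(e)-\tw(e)$ over all edges is initially at most $2Wm$. Each raise decreases it by one, and lowering adds at most the amount in \eqref{eq:vol}. So there are $\Oh(Wm)$ steps. By Lemma \ref{lem:local} they need $\Oh(Wm)$ time and queries in total, apart from maintaining the blocks.

All slacks stay between $-W-2$ and $2W$. For each level $j$ in this range, keep the $j$-blocks in a standard union-find structure \cite{Tar75}. Each set stores its vertex list and the sum of the indices of its $j$-free vertices. In a regular state this sum identifies the base. When an edge enters $H_j$, unite the sets of its ends. If the edge is in $M$, also subtract the indices of its ends. Altogether there are $\Oh(Wm)$ operations on $\Oh(W)$ structures with $n+1$ elements each. They take time $\Oh(Wm\,\alpha(m,n))$.
\end{proof}

If the voters have weights, as in \cite{HC21}, multiply the contribution of each vertex to $w$ in \eqref{eq:w} by its weight. Proposition \ref{prop:red} remains true, which gives the following.

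\begin{corollary}\label{cor:voters}
In the setting of Theorem \ref{thm:main}, popularity with voter weights in $\{1,\dots,W\}$ can be tested in time $\Oh(Wm\,\alpha(m,n))$.
\end{corollary}

\section{Linear running time}\label{sec:linear}

In this section every edge of $M$ has weight $2$. Padding preserves this property. An edge of weight more than $4$ can replace the two edges of $M$ that it meets, so we may assume $W\le4$. The algorithm stays the same. We only have to maintain the blocks and answer the queries in total time $\Oh(m)$.

No update is needed after a step that stops the algorithm. We therefore consider only the other steps, after which all labels lie in $\{0,1,2\}$. Edges of $M$ then have slack at least $-2$. A $k$-block with more than one vertex contains an edge of $M\cap H_k$, so for $k\le-3$ all $k$-blocks are single vertices. For $k\ge2$ the only $k$-block is $V(H)$. Thus we store only the levels $-2,-1,0,1$, and every nontrivial step that we consider has one of these levels.

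Let $R_k$ be the $k$-block containing $r$. For $j\in\{-1,0,1\}$, the $j$-blocks inside $R_{j+1}$ are stored by means of Proposition \ref{prop:GT}. All other blocks are stored \textbf{explicitly}: each vertex points to the record of its block.

\subsection{Blocks inside a root block}

Fix $j\in\{-1,0,1\}$ and let $Q^j=Q_{j+1}(R_{j+1})$. Its nodes are the blocks to be stored, and its unmatched node is $O=R_j$. In a nontrivial step of level $k$, the set $D$ is disjoint from $R_k$, and $R_k\in\cB$ implies $R_k=S_0$. Hence, by Lemma \ref{lem:step}, the graph $Q^j$ changes in only three ways.
\begin{itemize}
\item It gains edges.
\item \textbf{Contraction:} a step of level $j$ with $K=R_{j+1}$ contracts $\cB$.
\item \textbf{Growth:} a step of level $j+1$ with $S_0=R_{j+1}$ adds new nodes, which $M$ matches among themselves. The old graph remains a subgraph.
\end{itemize}
Initially $Q^{-1}$ and $Q^0$ are single nodes. We regard the initial $Q^1$ as grown from the single node $\{r\}$.

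\begin{lemma}\label{lem:tree}
The nodes of $Q^j$ can be maintained, and $\Oh(m)$ queries for them answered, in total time $\Oh(m)$.
\end{lemma}
\begin{proof}
A \emph{route} is an even $M$-alternating path in $Q^j$ that starts at $O$. A node is \emph{even} on a route if its distance from $O$ along the route is even. A node $Y$ is \emph{overtaken} on a route $P$ if some route ending at $Y$ contains a node that comes after $Y$ on $P$.

We maintain a rooted tree partitioned into cells. Each cell, and with it each of its elements, has a \emph{position}, which is a node of $Q^j$. Each node $X$ owns one cell with position $X$. The top $t(X)$ of this cell holds the record of $X$, and every vertex of $X$ points to an element of the cell. A query is then one find operation. Some cells may have no owner.

We keep the following invariant. For every node $X$ there is a route $P(X)$ ending at $X$ with these properties:
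\begin{enumerate}[(a)]
\item The positions along the tree path from the root to $t(X)$ lie on $P(X)$, in the order of $P(X)$, possibly with repetitions.
\item For every even node $Y$ of $P(X)$, either $t(Y)$ lies on this tree path or $Y$ is overtaken on $P(X)$.
\end{enumerate}
Positions and routes serve only the analysis and are not stored. The invariant holds for a single node, and adding edges preserves it.

\medskip\noindent\emph{Growth.}
Run Edmonds' search on the new graph, treating the old nodes as one outer blossom with base $O$. Only edges with a new end need to be scanned. The new graph is factor-critical, so every new node has a route. The part of this route from its last old node onwards shows that the node becomes outer. When a new node $X$ becomes outer, we define $P(X)$ in the usual way \cite{Gab76}, and we choose a node $\pi(X)$.
\begin{itemize}
\item If $X$ is the partner of a node $Y$ that has just been reached from $Z$, let $P(X)$ be $P(Z)$ followed by $Y,X$. Put $\pi(X)=Z$.
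\item Suppose that an edge $ZZ'$ closes a blossom. Let $X_1,\dots,X_p$ be the inner nodes on $P(Z)$ that become outer, listed from $Z$ towards $O$. Let $P(X_i)$ be $P(Z')$, followed by $P(Z)$ backwards from $Z$ to $X_i$. Put $\pi(X_1)=Z'$ and $\pi(X_i)=X_{i-1}$ for $i>1$. The side of $Z'$ is symmetric.
\end{itemize}
Each $P(X)$ is an old route followed by a simple path through new nodes, so it is a route. Add $t(X)$ as a leaf below $t(\pi(X))$, in a cell of its own.

The route $P(\pi(X))$ is an initial part of $P(X)$. This gives (a), and it gives (b) for the nodes of this initial part. An even node $Y$ strictly between $\pi(X)$ and $X$ occurs only in the second case. It lies in the previously formed blossom whose base is the partner of $X$. The route $P(Y)$ enters that blossom through $X$. So $Y$ is overtaken on $P(X)$, and (b) holds.

The time is proportional to the total degree of the vertices that join $R_{j+1}$. Each vertex joins only once.

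\medskip\noindent\emph{Contraction.}
Let $P$ be a route ending at a node $X\notin\cD$. Apply Claim \ref{cl:count} to $M$ and to $M\triangle P$. This gives two facts.
\begin{itemize}
\item If $X\in\cS$, then $P$ starts at $S_0$ or enters $\cB$ by the matching edge at $S_0$, and it never leaves $\cB$ again. In particular, a route ending at $S_0$ contains no other node of $\cB$.
\item If $X\in\cC$, then $P$ crosses the boundary of $\cB$ by at most one edge in $M$ and at most one edge outside $M$. If $O\in\cB$, there is no edge of the first kind.
\end{itemize}
In both cases, contracting $\cB$ turns $P$ into a route. If $B$ is even on the contracted route, then $S_0$ is even on $P$.

Let $X\in\cS$. By the first fact, $S_0$ is even on $P(X)$ and is not overtaken. By (b), $t(S_0)$ is an ancestor of $t(X)$. By (a), all elements between them have positions in $\cB$. We repeatedly unite the cell of $X$ with the cell above it, until its top is $t(S_0)$. Only cells with positions in $\cB$ take part, so no cell owned by a node of $\cC$ is affected.

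Having done this for all $X\in\cS$, we give the resulting cell to $B$ and let the vertices of $D$ point to its top. We also concatenate the vertex lists. All positions in $\cB$ become $B$.

The new routes are the contracted old ones, with $P(B)$ obtained from $P(S_0)$. Property (a) is preserved. For (b), a node of $\cC$ that was overtaken stays overtaken, as the route that shows this can be contracted too. Now suppose that $B$ is even on a new route. Then $S_0$ was even on the old one. If $t(B)=t(S_0)$ is not on the tree path, some route ending at $S_0$ contained a later node of the old route. That node lies in $\cC$, so after the contraction $B$ is overtaken. Thus (b) is preserved.

Apart from the unions, a contraction takes $\Oh(|D|)$ operations, because $|\cS|\le|D|+1$. The tree has at most $n+1$ elements, so there are at most $n$ unions in total. The lemma follows from \eqref{eq:vol} and Proposition \ref{prop:GT}.
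\end{proof}

\subsection{The remaining blocks}

Consider a nontrivial step of level $k$. For $j<k$, the $j$-blocks inside $D$ are explicit, because $D\cap R_k=\emptyset$. We rebuild them by graph searches in $D$, in time $\Oh(\vol(D))$. This is done before any growth that the step causes.

If the nodes of $Q$ are stored explicitly, we merge them by letting every vertex of $B\setminus S_0$ point to the record of $S_0$. It remains to bound the cost of these merges. Here we use the order of the steps.

\begin{lemma}\label{lem:explicit}
The sum of $|B\setminus S_0|$ over all explicit merges is $\Oh(m)$.
\end{lemma}
\begin{proof}
First let $k\ge-1$, so that $K\ne R_{k+1}$. This excludes $k=1$. The raised edge is not a root edge. By the priority rule, all root edges therefore have working weight $0$, and $s(rv)=y(v)$ for all $v$.

If $k=0$, then $K$ contains an edge of $M$ of slack at most $1$. One of its ends has label at most $1$, so $K=R_1$, a contradiction.

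If $k=-1$, then $K\neq R_0$ contains no vertex of label $0$. The edges of $M$ inside $K$ then have slack at least $0$, so all nodes of $Q$ are single vertices. Hence $|B\setminus S_0|\le2|D|$, and \eqref{eq:vol} applies.

Now let $k=-2$. In a $(-2)$-block, every vertex other than the base has label $0$. In every step that we consider, $D$ is a union of $(-2)$-blocks and contains no vertex of label $0$. So the labels in a $(-2)$-block with more than one vertex never change again. Call such a block \emph{anchored} if its base has a positive label. This base stays $(-2)$-free. So if an anchored block takes part in a merge, it is $S_0$, and $B$ is anchored too.

We show by induction that every merge of level $-2$ produces an anchored block. Then each vertex lies in $B\setminus S_0$ for at most one such merge, and the lemma follows.

Throughout a phase, $\tw$ is at most its value at the start of the phase, except on $f_0$, where it may be one larger. By Lemma \ref{lem:dual} i), each label therefore drops by at most one during a phase. Let $f=uv$ be the edge raised in the merge. There are two cases.

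Suppose that the new value of $\tw(f)$ exceeds its value at the start of the phase. Then $f=f_0$. The target weights started as $\min\{w,2\}$, so $\tw(f)\ge3$. Hence $y(u)+y(v)=\tw(f)-2\ge1$. Thus $B$ contains a vertex of positive label, and it is anchored.

Otherwise $f$ was lowered earlier in this phase, in a step of some level $k'\ge-2$. At that time $f$ left a $(k'+1)$-block. Slacks never increase, so its slack at the start of the phase was at least $k'+2$. Since then, the labels of its ends have dropped by at most one each, and its working weight is no larger than it was. So its new slack $-2$ is at least $k'$, and $k'=-2$. By induction, that earlier step placed an end of $f$ in an anchored block. Hence $U$ or $U'$ is anchored, and so is $B$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mwm} ii)]
By Subsection \ref{subsec:algo}, the algorithm needs $\Oh(m)$ time and queries, apart from maintaining the blocks. By \eqref{eq:vol} and Lemmas \ref{lem:tree} and \ref{lem:explicit}, the updates and the queries also take time $\Oh(m)$.
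\end{proof}

\section{Dual witness}\label{sec:witness}

\subsection{A witness from the final state}

We now complete the proof of the main theorem. From here on, $G$ and $M$ denote the original instance, and $G^+$ and $M^+$ the padded one.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Theorem \ref{thm:mwm} ii) to the weights \eqref{eq:w}. By Proposition \ref{prop:red}, a heavier matching is more popular than $M$. If there is none, the algorithm ends in a regular state with $\tw=w$ and $0\le y\le2$, where $w$ now denotes the padded weights.

In this state $s(rv)=y(v)$. Hence $R_{-1}=\{r\}$, and every vertex of label $0$ lies in $R_0$. As in the proof of Lemma \ref{lem:explicit}, every $1$-block other than $R_1$ is a single vertex.

For a set $Z$ with $|Z|>1$ and $r\notin Z$, let $z_Z$ be the number of levels $k\in\{-2,-1,0\}$ for which $Z$ is a $k$-block. All other values of $z$ are $0$. Write $z(e)=\sum_{Z\supseteq e}z_Z$, and let $[\,\cdot\,]$ be $1$ if the condition holds and $0$ otherwise. Put
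\[
I=R_1\setminus R_0,\qquad p_v=y(v)-1+[v\in R_0]\ \ge0 .
\]
Both $R_0-r$ and $I$ are unions of edges of $M^+$.

Let $e=uv$ be an edge of $G^+$. Then $s(e)\ge-2$, and $e$ lies in a $k$-block for every $k\ge s(e)$. Counting the levels from $-2$ to $1$ gives
\[
2-s(e)\le z(e)+[e\subseteq R_0]+[e\subseteq R_1]\le z(e)+|e\cap R_0|+[e\subseteq I].
\]
Both inequalities are equalities for $e\in M^+$. Therefore
\begin{equation}\label{eq:dual}
w(uv)\le p_u+p_v+z(uv)+[uv\subseteq I],\qquad\text{with equality on }M^+ .
\end{equation}

Next we remove the padding. By the construction in Lemma \ref{lem:dual}, every block induces a factor-critical graph. A vertex $x^*$ has degree one in $G^+$, so it lies in no set with $z_Z>0$. Thus $p_x+p_{x^*}+[x\in I]=2$. Reset $p_x$ to $2$, and delete $x$ and $x^*$ from $I$. Inequality \eqref{eq:dual} remains true on $E$.

If $I$ is still nonempty, choose $v_0\in I$. Increase $p_{v_0}$ by one, and if $|I|>2$ also increase $z_{I-v_0}$ by one. Now \eqref{eq:dual} holds on $E$ without its last term, with equality on $M$.

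Put $a_v=p_v-1$ for $v\in V(M)$, and $a_v=p_v-2=0$ for the other vertices of $G$. The padded weight of $uv\in E$ is $w_M(uv)$, plus $1$ for each end in $V(M)$ and $2$ for each other end. Hence $a_u+a_v+z(uv)\ge w_M(uv)$ on $E$, and $a_u+a_v+z(uv)=0$ on $M$.

Every set with $z_Z>0$ contains $(|Z|-1)/2\ge1$ edges of $M$. So summing the last equation over $M$ shows that the objective value is $0$, and $(a,z)$ is a dual witness. Since $a\ge-1$, the same equation gives $a\le1$ and $z\le2$. The construction takes linear time.
\end{proof}

\subsection{Fractional popularity}

A \textbf{fractional matching} is a nonnegative vector $x$ on $E$ whose sum at each vertex is at most $1$. The matching $M$ is \textbf{fractional popular} \cite{Kav19,BK23} if no fractional matching wins against it. For the unpadded weights \eqref{eq:w}, this means that $\sum_e w(e)x_e\le w(M)$ for all such $x$.

\begin{corollary}\label{cor:frac}
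In the setting of Theorem \ref{thm:main}, fractional popularity can be tested in time $\Oh(m)$.
\end{corollary}
\begin{proof}
We use the standard bipartite double cover. It has vertices $v',v''$ for each $v\in V$, and edges $u'v''$ and $u''v'$ of weight $w(uv)$ for each $uv\in E$. A fractional matching of $G$ lifts to one of twice the weight. Averaging the two copies of each edge gives the converse. The matching polytope of a bipartite graph is described by its degree constraints. So $M$ is fractional popular if and only if its lift is a maximum weight matching. Every edge of the lift has weight $2$, and Theorem \ref{thm:mwm} ii) applies.
\end{proof}

\section*{Open questions}

Lemma \ref{lem:explicit} uses the fact that the labels take only three values. Can the factor $\alpha(m,n)$ be removed from Theorem \ref{thm:mwm} i) for every fixed $W$? The question of \cite{BK23} about popular $b$-matchings is not addressed here. Can regular states be extended to give a linear-time test in that setting?

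\begin{thebibliography}{99}

\bibitem{BK23}
E.~Bérczi-Kovács and K.~Kosztolányi.
Testing popularity in linear time via maximum matching.
arXiv:2312.01880, 2023.

\bibitem{BIM10}
P.~Biró, R.~W. Irving, and D.~F. Manlove.
Popular matchings in the marriage and roommates problems.
In \emph{CIAC 2010}, LNCS 6078, pages 97--108, 2010.

\bibitem{CHILP17}
S.~Chechik, T.~D. Hansen, G.~F. Italiano, V.~Loitzenbauer, and N.~Parotsidis.
Faster algorithms for computing maximal 2-connected subgraphs in sparse directed graphs.
In \emph{SODA 2017}. arXiv:1705.10709.

\bibitem{CM78}
W.~H. Cunningham and A.~B. Marsh.
A primal algorithm for optimum matching.
\emph{Mathematical Programming Study}, 8:50--72, 1978.

\bibitem{CGS15}
M.~Cygan, H.~N. Gabow, and P.~Sankowski.
Algorithmic applications of Baur-Strassen's theorem: shortest cycles, diameter, and matchings.
\emph{Journal of the ACM}, 62(4), 2015. arXiv:1204.1616.

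\bibitem{Edm65}
J.~Edmonds.
Paths, trees, and flowers.
\emph{Canadian Journal of Mathematics}, 17:449--467, 1965.

\bibitem{FKPZ19}
Y.~Faenza, T.~Kavitha, V.~Powers, and X.~Zhang.
Popular matchings and limits to tractability.
In \emph{SODA 2019}, pages 2790--2809.

\bibitem{Gab76}
H.~N. Gabow.
An efficient implementation of Edmonds' algorithm for maximum matching on graphs.
\emph{Journal of the ACM}, 23(2):221--234, 1976.

\bibitem{Gab85}
H.~N. Gabow.
A scaling algorithm for weighted matching on general graphs.
In \emph{FOCS 1985}, pages 90--100.

\bibitem{GS13}
H.~N. Gabow and P.~Sankowski.
Algebraic algorithms for $b$-matching, shortest undirected paths, and $f$-factors.
arXiv:1304.6740, 2013.

\bibitem{GT85}
H.~N. Gabow and R.~E. Tarjan.
A linear-time algorithm for a special case of disjoint set union.
\emph{Journal of Computer and System Sciences}, 30:209--221, 1985.

\bibitem{Gar75}
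P.~Gärdenfors.
Match making: assignments based on bilateral preferences.
\emph{Behavioral Science}, 20:166--173, 1975.

\bibitem{GMSZ21}
S.~Gupta, P.~Misra, S.~Saurabh, and M.~Zehavi.
Popular matching in roommates setting is NP-hard.
\emph{ACM Transactions on Computation Theory}, 13(2), 2021.

\bibitem{HC21}
K.~Heeger and Á.~Cseh.
Popular matchings with weighted voters.
arXiv:2110.05901, 2021.

\bibitem{HK12}
C.-C. Huang and T.~Kavitha.
Efficient algorithms for maximum weight matchings in general graphs with small edge weights.
In \emph{SODA 2012}.

\bibitem{HK13}
C.-C. Huang and T.~Kavitha.
Popular matchings in the stable marriage problem.
\emph{Information and Computation}, 222:180--194, 2013.

\bibitem{Kav19}
T.~Kavitha.
Popular roommates in simply exponential time.
In \emph{FSTTCS 2019}.

\bibitem{MV80}
S.~Micali and V.~V. Vazirani.
An $O(\sqrt{|V|}\cdot|E|)$ algorithm for finding maximum matching in general graphs.
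In \emph{FOCS 1980}, pages 17--27.

\bibitem{OAI26}
OpenAI.
Almost-linear-time maximum-cardinality matching in general graphs.
Preprint, \url{github.com/openai/math}, September 2026.

\bibitem{Pet12}
S.~Pettie.
A simple reduction from maximum weight matching to maximum cardinality matching.
\emph{Information Processing Letters}, 112(23):893--898, 2012.

\bibitem{Sch03}
A.~Schrijver.
\emph{Combinatorial Optimization: Polyhedra and Efficiency}.
Springer, 2003.

\bibitem{Tar75}
R.~E. Tarjan.
Efficiency of a good but not linear set union algorithm.
\emph{Journal of the ACM}, 22(2):215--225, 1975.

\end{thebibliography}

\end{document}
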